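\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQstar}{\mathcal Q_*}

\title[A short existence proof for an isoperimetric ratio in $\R^3$]{A short existence proof for a quantitative isoperimetric ratio in $\R^3$ involving the Hausdorff asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bove, Croce and Pisante showed that a quantitative isoperimetric ratio $\cQstar$, built from the Hausdorff asymmetry, has a minimizer among convex bodies of given volume in $\R^3$. We give a short proof of this theorem, and of their lower bound near the ball, by working with the support function.
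\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be the closed unit ball of $\R^3$ and let $\cA$ be the class of convex bodies in $\R^3$ of volume $4\pi/3$. By the isoperimetric inequality, the deficit
\[
 \delta(F):=\frac{P(F)}{4\pi}-1,\qquad F\in\cA,
\]
where $P$ denotes the perimeter, is nonnegative and vanishes only on balls. A quantitative isoperimetric inequality uses the deficit to bound a distance from $F$ to the balls.

For the Hausdorff distance, such inequalities go back to Bonnesen~\cite{Bonnesen} in the plane. Fuglede~\cite{Fuglede} found their sharp order for convex bodies in every dimension, and in $\R^3$ this order contains a logarithm. For the Fraenkel asymmetry the sharp order is due to Fusco, Maggi and Pratelli~\cite{FMP}. Less is known about optimal sets. Among planar convex sets they were determined, for both distances, by Alvino, Ferone and Nitsch~\cite{AFN09,AFN11}.

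In space, Bove, Croce and Pisante~\cite{BCP} considered
\[
 \cQstar(F):=
 \frac{\delta(F)\log\bigl(\delta(F)+\delta(F)^{-1}\bigr)P(F)^3}{\lambda_*(F)^2},
 \qquad
 \lambda_*(F):=\inf_{x\in\R^3}d_H(F,B+x),
\]
with $\cQstar=+\infty$ on balls, and proved that $\cQstar$ has a minimizer in $\cA$. A minimizing sequence must be prevented from becoming unbounded and from converging to a ball. They deal with the first possibility by Schwarz symmetrization. For the second, they show that the lower limit of $\cQstar$ at the ball is at least $64\pi^3/3$, and they exhibit a body with a smaller value. This lower bound takes up most of their paper. Its proof writes the boundary as a radial graph, recenters it by Brouwer's theorem, expands the perimeter and estimates the remainder, propagates outward and inward extrema to small disks, and balances a capacitary estimate against a spectral one.

The purpose of this note is to prove the existence theorem and the lower bound more simply. We keep the overall scheme of \cite{BCP}, but describe the body by its support function. The perimeter is then exactly quadratic, translations act linearly, and the Hausdorff distance is the uniform norm. The volume constraint enters through Minkowski's inequality between volume, area and mean width, which also keeps minimizing sequences bounded. What remains is one estimate for functions on the sphere, proved by integrating along meridians. No fixed point theorem, perimeter expansion, propagation argument or symmetrization is needed, and no stability theorem is quoted.

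The ingredients have a long history. Inequality \eqref{eq:minkowski} below is Minkowski's~\cite{Minkowski}, and the study of the area through the spherical harmonics of the support function goes back to Hurwitz~\cite{Hurwitz}. Groemer and Schneider~\cite{GS} used these tools to obtain stability estimates starting from the $L^2$ distance of support functions; see also \cite[Ch.~5]{Groemer}. The idea of combining a logarithmic interpolation inequality with a gradient bound of the order of the square root of the Hausdorff distance is Fuglede's~\cite{Fuglede}, who applied it to the radial function. Our Lemma~\ref{lem:log} is a variant of his interpolation inequality, of the same kind as those in \cite{BG,BW}. What we add is the observation that, when this inequality is written in terms of the quadratic form of the area and applied to the support function, it gives the constant $64\pi^3/3$ directly.

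\section{Main results}

Both theorems of this section are due to \cite{BCP}. The first concerns the behavior of $\cQstar$ at the ball and is proved in Section~\ref{sec:lower}. We make no claim that its constant is optimal.

\begin{theorem}\label{thm:gap}
If $F_j\in\cA$ and $\lambda_*(F_j)\to0$, then
\[
 \liminf_{j\to\infty}\cQstar(F_j)\ge\frac{64}{3}\pi^3 .
\]
\end{theorem}

A double cone lies below this threshold, as one can check by hand.

\begin{proposition}\label{prop:cone}
The body $F:=\{(x,y,z):2\sqrt{x^2+y^2}+|z|/8\le1\}$ belongs to $\cA$ and satisfies $\cQstar(F)<16\pi^3$.
\end{proposition}

\begin{proof}
The body consists of two cones of radius $1/2$ and height $8$. Hence $|F|=4\pi/3$ and $P(F)=\pi\sqrt{64+1/4}\in(8\pi,8.4\pi)$. It follows that $1<\delta(F)<1.1$ and $\delta(F)+\delta(F)^{-1}<e$. A ball containing $F$ has radius at least $8$, so $\lambda_*(F)\ge7$. Therefore $\cQstar(F)<1.1\cdot(8.4\pi)^3/49<14\pi^3$.
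\end{proof}

Besides these two statements, the existence proof uses the following size bound, which is part of Lemma~\ref{lem:support} below:
\begin{equation}\label{eq:size}
 \text{every $F\in\cA$ has a translate contained in }3\bigl(1+\delta(F)\bigr)^2B .
\end{equation}

\begin{theorem}\label{thm:existence}
There is a body $F_*\in\cA$, not a ball, such that $\cQstar(F_*)=\inf_{\cA}\cQstar$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cone} there is a minimizing sequence $(F_j)_j$ with $\cQstar(F_j)<16\pi^3$. Write $\delta_j:=\delta(F_j)$. By \eqref{eq:size} we may assume that $F_j\subset3(1+\delta_j)^2B$. Then $\lambda_*(F_j)\le4(1+\delta_j)^2$, and since $P(F_j)=4\pi(1+\delta_j)$,
\[
 16\pi^3>\cQstar(F_j)\ge4\pi^3\,\frac{\delta_j}{1+\delta_j}\,\log\bigl(\delta_j+\delta_j^{-1}\bigr).
\]
Thus $(\delta_j)_j$ is bounded, and all the $F_j$ lie in one ball. By Blaschke's selection theorem, a subsequence converges in the Hausdorff distance to a compact convex set $F_*$. Volume and perimeter are continuous under this convergence \cite[Secs.~1.8 and~4.2]{Schneider}, and $\lambda_*$ is $1$-Lipschitz. In particular $F_*\in\cA$. Since $16<64/3$, Theorem~\ref{thm:gap} rules out $\lambda_*(F_*)=0$. So $F_*$ is not a ball, $\delta(F_*)>0$, and $\cQstar$ is continuous at $F_*$. Hence $\cQstar(F_*)=\inf_{\cA}\cQstar$.
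\end{proof}

\section{Proof of the main lower bound}\label{sec:lower}

Let $\sigma$ be the uniform \emph{probability} measure on $S^2$. We write $\|\cdot\|_q$ for the norm of $L^q(\sigma)$ and $\nabla$ for the gradient on $S^2$. For a Lipschitz function $v$ on $S^2$, set
\[
 \cE(v):=\int\bigl(|\nabla v|^2-2v^2\bigr)\,d\sigma .
\]
The eigenvalues of $-\Delta_{S^2}$ are $0,2,6,\dots$, and the first two eigenspaces consist of the constants and of the linear functions. Consequently
\begin{equation}\label{eq:spectrum}
\begin{aligned}
 \cE(v)&\ge0 &&\text{if }\textstyle\int v\,d\sigma=0,\\
 \cE(v)&\ge4\|v\|_2^2 &&\text{if }\textstyle\int v\,d\sigma=0\text{ and }\int v(\omega)\,\omega\,d\sigma=0 .
\end{aligned}
\end{equation}

The support function $h(\omega):=\max_{x\in K}x\cdot\omega$ of a convex body $K\subset\R^3$ is Lipschitz on $S^2$, and $d_H(K,B)=\|h-1\|_\infty$. We use three textbook facts, none of which requires smoothness \cite{Groemer,Schneider}. The first is the Brunn--Minkowski theorem, in the form that $t\mapsto|K+tB|^{1/3}$ is concave on $[0,\infty)$. The other two are Steiner's formula and the formula for the area:
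\begin{align}
 |K+tB|&=|K|+P(K)\,t+4\pi t^2\int h\,d\sigma+\frac{4\pi}{3}t^3,\qquad t\ge0,\label{eq:steiner}\\
 P(K)&=4\pi\int\Bigl(h^2-\frac12|\nabla h|^2\Bigr)d\sigma .\label{eq:area}
\end{align}
To recall why \eqref{eq:area} holds, note that by Cauchy's formula $P(K)$ is four times the mean area of the planar projections of $K$. Each projection has area $\frac12\int_0^{2\pi}(h^2-h'^2)$, with $h$ restricted to the corresponding great circle, and at almost every point the mean of $h'^2$ over the tangent directions is $\frac12|\nabla h|^2$ (see, for instance, \cite[App.~B.2]{Shadows}).

We call $K$ \emph{centered} if $\int h(\omega)\,\omega\,d\sigma=0$, that is, if its Steiner point is the origin. Translating $K$ by $x$ adds $x\cdot\omega$ to $h$, and so adds $x/3$ to this integral. Every convex body therefore has a centered translate.

The first lemma contains all the geometry that we need, including \eqref{eq:size}.

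\begin{lemma}\label{lem:support}
Let $K\in\cA$ be centered, with support function $h$. Set $m:=\int h\,d\sigma$, $\delta:=\delta(K)$ and $\lambda:=d_H(K,B)$. Then
\begin{enumerate}
\item[(i)] $\cE(h-m)=2(m^2-1-\delta)$;
\item[(ii)] $1\le m\le(1+\delta)^2$;
\item[(iii)] $K\subset3mB$;
\item[(iv)] $\|\nabla h\|_\infty^2\le12m\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|h\|_2^2=m^2+\|h-m\|_2^2$, formula \eqref{eq:area} reads $1+\delta=m^2-\frac12\cE(h-m)$.

(ii) The number $m$ is half the mean width of $K$, so it is positive, and (i) and \eqref{eq:spectrum} give $m\ge1$. By \eqref{eq:steiner}, as $t\to0^+$,
\[
 \Bigl(\frac{|K+tB|}{|B|}\Bigr)^{1/3}
 =\bigl(1+3(1+\delta)t+3mt^2+t^3\bigr)^{1/3}
 =1+(1+\delta)t+\bigl(m-(1+\delta)^2\bigr)t^2+O(t^3).
\]
This function is concave, whence
\begin{equation}\label{eq:minkowski}
 m\le(1+\delta)^2 .
\end{equation}

(iii) Let $x\in K$ and $p\in S^2$. Since $K$ is centered, $h(\omega)\ge x\cdot\omega$ and $1+p\cdot\omega\ge0$,
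\[
 m=\int h(\omega)(1+p\cdot\omega)\,d\sigma
 \ge\int(x\cdot\omega)(1+p\cdot\omega)\,d\sigma=\frac{x\cdot p}{3}.
\]
As $p$ is arbitrary, $|x|\le3m$.

(iv) Let $R:=\max h=\max_{x\in K}|x|$. Suppose that $h$ is differentiable at $\omega$, and choose $x\in K$ with $x\cdot\omega=h(\omega)$. The function $\eta\mapsto h(\eta)-x\cdot\eta$ has a minimum at $\omega$, so $\nabla h(\omega)$ is the component of $x$ orthogonal to $\omega$. Hence
\[
 |\nabla h(\omega)|^2=|x|^2-h(\omega)^2\le R^2-h(\omega)^2\le2R\bigl(R-h(\omega)\bigr).
\]
Here $R\le3m$ by (iii), and $R-h(\omega)\le2\lambda$ because $|h-1|\le\lambda$.
\end{proof}

The second lemma passes from the energy $\cE$ to the uniform norm.

\begin{lemma}\label{lem:log}
Let $u$ be Lipschitz on $S^2$, with $\int u\,d\sigma=0$ and $\int u(\omega)\,\omega\,d\sigma=0$. Then, for every $\eps\in(0,1)$,
\[
 \|u\|_\infty\le\sqrt{\cE(u)}\,\Bigl(\sqrt{\log(1/\eps)}+\sqrt2\Bigr)+2\sqrt\eps\,\|\nabla u\|_\infty .
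\]
\end{lemma}

\begin{proof}
Fix $p\in S^2$. As coordinates we use $s:=(1-p\cdot\omega)/2\in[0,1]$ and the longitude $\varphi$ around $p$, so that $d\sigma=ds\,d\varphi/2\pi$ and $|\nabla s|^2=s(1-s)$. Integrating by parts along each meridian, we find
\[
 \int\nabla u\cdot\nabla\log s\,d\sigma=\int(1-s)\,\partial_su\,d\sigma=-u(p)+\int u\,d\sigma=-u(p).
\]
Let $g:=\log\max\{s,\eps\}$. We split the first integral at $s=\eps$ and use $|\nabla\log s|\le s^{-1/2}$ to obtain
\begin{equation}\label{eq:split}
 |u(p)|\le\Bigl|\int\nabla u\cdot\nabla g\,d\sigma\Bigr|+2\sqrt\eps\,\|\nabla u\|_\infty .
\end{equation}
Moreover,
\[
 \|\nabla g\|_2^2\le\int_\eps^1\frac{ds}{s}=\log\frac1\eps,
 \qquad
 \|g\|_2^2\le\int_0^1(\log s)^2\,ds=2 .
\]
By \eqref{eq:spectrum}, the form $\cE$ is nonnegative on functions of mean zero, so it satisfies the Cauchy--Schwarz inequality there. For the functions $u$ and $g_0:=g-\int g\,d\sigma$, this gives
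\[
 \Bigl|\int\nabla u\cdot\nabla g\,d\sigma-2\int ug\,d\sigma\Bigr|
 \le\sqrt{\cE(u)\,\cE(g_0)}\le\sqrt{\cE(u)\log(1/\eps)} .
\]
The second line of \eqref{eq:spectrum} gives $2\bigl|\int ug\,d\sigma\bigr|\le2\|u\|_2\|g\|_2\le\sqrt{2\cE(u)}$. Inserting the last two estimates in \eqref{eq:split} proves the lemma.
\end{proof}

It remains to combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By the continuity of the perimeter, $\lambda_*(F_j)\to0$ implies $\delta(F_j)\to0$. Since $\cQstar$ is translation invariant and is infinite on balls, it suffices to estimate $\cQstar(K)$ for centered bodies $K\in\cA$ with $\delta:=\delta(K)\in(0,1)$, as $\delta\to0$. All error terms below depend only on $\delta$.

With the notation of Lemma~\ref{lem:support}, the function $u:=h-m$ satisfies the hypotheses of Lemma~\ref{lem:log}, and
\[
 0\le m-1\le3\delta,\qquad
 \cE(u)\le2(1+\delta)^4-2(1+\delta)=(6+o(1))\delta,\qquad
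 \|\nabla u\|_\infty\le7\sqrt\lambda .
\]
Since $\lambda=\|h-1\|_\infty\le m-1+\|u\|_\infty$, Lemma~\ref{lem:log} with $\eps=\sqrt\delta$ yields
\[
 \lambda\le3\delta+\sqrt{(6+o(1))\delta}\,\Bigl(\sqrt{\tfrac12\log(1/\delta)}+\sqrt2\Bigr)+14\,\delta^{1/4}\sqrt\lambda .
\]
Set $a:=\sqrt{\delta\log(1/\delta)}$, so that $\sqrt\delta=o(a)$. The first two terms on the right add up to $(\sqrt3+o(1))a$. The third equals $o(1)\sqrt{a\lambda}$, which is at most $o(1)(a+\lambda)$. Therefore $\lambda\le(\sqrt3+o(1))a$. Finally, $\lambda_*(K)\le\lambda$, $P(K)\ge4\pi$ and $\delta\log(\delta+\delta^{-1})\ge a^2$, so
\[
 \cQstar(K)\ge(4\pi)^3\frac{a^2}{\lambda^2}\ge\frac{64\pi^3}{3+o(1)} .\qedhere
\]
\end{proof}

\end{document}
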